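\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rk}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathbb I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Oc}{\mathcal O}
\newcommand{\mm}{\mathsf m}
\newcommand{\dd}{\mathsf d}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Dimension-free stability of quantum filters\\ with measurement imperfections near the classical limit}
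\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum filters are shown to converge at an exponential rate that does not depend on the dimension of the system, provided that the classical limit is observable. The system obeys a diffusive Stochastic Master Equation with arbitrary detection efficiencies. Its time-periodic Hamiltonian and its measurement operators are Berezin--Toeplitz quantizations of smooth functions on a compact K\"ahler manifold, of sizes $\hbar^{-1}$ and $\hbar^{-1/2}$ with $\hbar$ small. Large spins are the basic example. The initial guess must dominate a multiple of the true state, and this multiple affects only the prefactor. For a localized true state, the worst-case error in the classical limit is determined up to constants independent of time. For Hermitian measurement operators and one degree of freedom, the resulting rate tends, in $L^1$ over phase space, to the classical Lyapunov exponent when the strength or the efficiency of the measurement tends to zero. The phase-space average of the rate also bounds from below, up to an error vanishing with $\hbar$, the almost sure convergence rate at fixed dimension.
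\end{abstract}

\section{Introduction}

Belavkin's filtering theory~\cite{Belavkin,BG} computes the state of a continuously observed quantum system from the detector signals. For a Hamiltonian $H$, measurement operators $V_\nu$ and efficiencies $\eta_\nu\in[0,1]$, this state obeys the Stochastic Master Equation (SME)
\begin{equation}\label{eq:sme}
d\rho_t=\Lc(\rho_t)\,dt+\sum_\nu\sqrt{\eta_\nu}\Big(V_\nu\rho_t+\rho_tV_\nu^\dag-\Tr\big((V_\nu+V_\nu^\dag)\rho_t\big)\rho_t\Big)dW_\nu,
\end{equation}
where $\Lc(\rho)=-i[H,\rho]+\sum_\nu\big(V_\nu\rho V_\nu^\dag-\frac12V_\nu^\dag V_\nu\rho-\frac12\rho V_\nu^\dag V_\nu\big)$. The signals are
$$
dy_\nu=dW_\nu+\sqrt{\eta_\nu}\Tr\big((V_\nu+V_\nu^\dag)\rho_t\big)dt .
$$
In practice $\rho_0$ is unknown. One writes~\eqref{eq:sme} in terms of $y$, starts it from a guess $\rho^e_0$, and obtains an estimate $\rho^e_t$. Amini, Pellegrini and Rouchon~\cite{APR} proved that the fidelity
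$F(\rho_t,\rho^e_t)=\Tr^2\sqrt{\sqrt{\rho_t}\rho^e_t\sqrt{\rho_t}}$
is a submartingale, in any dimension and for any efficiencies. They also pointed out the lack of checkable conditions under which it tends to $1$.

Several conditions are known today. Van Handel~\cite{vH} gave a linear observability criterion on the space of operators. Non-demolition measurements are treated in~\cite{BP}. For perfect measurements, purification implies convergence~\cite{BFPP,BFPP2,ABP}, and rates are studied in~\cite{BFPP,BFPP2,BAGG}. For irreducible imperfect measurements in discrete time, a necessary and sufficient condition, without a rate, is given in~\cite{ABBP}. These results concern a fixed Hilbert space. They do not say whether the filter of an atomic ensemble remains usable as the number of atoms grows. To our knowledge, rates independent of the dimension $N$ are available only for special models, such as non-demolition or linear ones (see~\cite{Kol,WD}, and~\cite{OP} for classical linear filters).

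In this paper we obtain such rates for nonlinear systems that have a classical limit. We take
\begin{equation}\label{eq:model}
H=\frac1\hbar\Op(h_t),\qquad V_\nu=\sqrt{\frac\kappa\hbar}\,\Op(f_\nu),
\end{equation}
where $\Op$ is the Berezin--Toeplitz quantization of a compact K\"ahler phase space $M$ of dimension $2m$, so that $N$ is of order $\hbar^{-m}$. The functions $h_t$ and $f_\nu$ are smooth, $h_t$ is periodic in time, and $\kappa>0$ is the measurement strength. We assume that the \emph{classical} system is observable from its outputs $\re f_\nu$, $\eta_\nu>0$. This is a condition on an ordinary differential equation in dimension $2m$. Theorem~\ref{thm:stab} then shows that, for small $\hbar$ and $\rho_0\leq L\rho^e_0$,
$$
\EE\big(1-F(\rho_t,\rho^e_t)\big)\leq C\sqrt L\,e^{-ct}\qquad\text{for all }t\geq0,
$$
with $C$ and $c>0$ independent of $N$. In particular, the filter started from $\Id/N$ finds any initial state in a time $\Oc(\log N)$. The classical motion may be chaotic, and $t$ is not limited by the Ehrenfest time.

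We then identify the rate. If $\rho_0$ is localized at a point $x$ and $\rho_0\leq2\rho^e_0$, Theorem~\ref{thm:sharp} shows that, as $\hbar\to0$, the worst error at time $T$ is comparable, from above and from below, to the norm of the Kalman--Bucy error propagator along the orbit of $x$. Call $\chi(x)$ the exponential decay rate of this norm. For Hermitian $V_\nu$, Theorem~\ref{thm:lyap} relates $\chi$ to the Lyapunov exponents $\lambda_1\geq\dots\geq\lambda_m\geq0$ of the Hamiltonian flow. For one degree of freedom and one detector, it gives
$$
\chi\geq\lambda_1\ \text{ a.e., for all }\kappa,\eta>0,\qquad\text{and}\qquad \chi\longrightarrow\lambda_1\ \text{ in }L^1(M)\ \text{ as }\kappa\sqrt\eta\to0 .
$$
Thus, once the classical limit is taken, an arbitrarily poor detector still makes the filter converge at the Lyapunov rate in the chaotic region, whereas the rate tends to zero in the regular region. Theorem~\ref{thm:as} concerns the opposite order of limits, again for Hermitian $V_\nu$: at fixed small $\hbar$, the almost sure rate as $t\to\infty$ is at least $\int_M\chi-o(1)$. Numerical work had shown that observed quantum systems reproduce classical Lyapunov exponents~\cite{BHJ} and that chaos accelerates tomography~\cite{MRGD}. For classical Kalman filters, the role of these exponents is known, see e.g.~\cite{Bocquet}.

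The proofs do not assume that the state is Gaussian. We first show that the signals localize every state at scale $\sqrt\hbar$. We then exhibit perturbations of the state that the filter transports almost exactly. They force every solution to satisfy, approximately, one and the same linear relation, and two localized states satisfying this relation are close. Finally, this finite-time estimate is iterated by means of a bilinear distance, in the spirit of the exterior products used for perfect measurements in~\cite{BFPP}.

There are two main sections. Section~\ref{sec:stab} sets up the model and leads to Theorem~\ref{thm:stab}. Section~\ref{sec:rate} uses the same tools to prove Theorems~\ref{thm:sharp}, \ref{thm:lyap} and~\ref{thm:as}. Section~\ref{sec:conclusion} states what remains open.

\section{Dimension-free stability}\label{sec:stab}

\subsection{Continuous-time filters with a classical limit}

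Let $M$ be a compact connected K\"ahler manifold of real dimension $2m$ with a prequantum line bundle, and let $dx$ be its normalized Liouville measure. For $1/\hbar$ a positive integer, the Hilbert space consists of the holomorphic sections of the $(1/\hbar)$-th power of the bundle. With $\Pi$ the orthogonal projection onto this space, set $\Op(g)=\Pi g\Pi$. The sphere gives a spin, and $\CC P^{m}$ gives $1/\hbar$ bosons with $m+1$ levels. We use the following standard facts. Symbols $\Oc(\cdot)$ for operators refer to the operator norm.
\begin{itemize}
\item[(Q1)] $\Op$ is positive and unital, $\Op(\bar g)=\Op(g)^\dag$, and $\Op(g)^\dag\Op(g)\leq\Op(|g|^2)$. Hence a state $\rho$ defines a probability measure $\mu_\rho$ on $M$ by $\mu_\rho(g)=\Tr(\rho\Op(g))$.
\item[(Q2)] Uniformly for $f,g$ in bounded subsets of $C^\infty(M)$,
$$
\Op(f)\Op(g)=\Op(fg)+\hbar\Op\big(C_1(f,g)\big)+\Oc(\hbar^2),
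$$
where $C_1(f,g)$ is pointwise bilinear in $df,dg$, and $C_1(f,g)-C_1(g,f)=i\{f,g\}$ \cite{BMS,MM,BMMP}. This fixes our normalization of the Poisson bracket.
\item[(Q3)] Let $x_\hbar\to x$. Restrict sections to a small fixed ball around $x_\hbar$, use normal coordinates and radial parallel transport, and dilate unitarily by $\hbar^{-1/2}$. This defines a partial isometry $U_\hbar$ with values in $L^2(\CC^m)$. The kernel of $U_\hbar\Pi U_\hbar^\dag$ converges locally uniformly to the kernel of the projection $\Pi_0$ onto the Bargmann space of $T_xM$ \cite{BSZ}, \cite[Chapter~4]{MM}.
\end{itemize}

In~\eqref{eq:model}, $h$ is a smooth real function on $(\RR/\mathbb Z)\times M$ and the finitely many $f_\nu$ are smooth complex functions. By (Q2), the adjoint of $\Lc$ satisfies, for real $g$,
\begin{equation}\label{eq:b}
\Lc^*(\Op g)=\Op(b_tg)+\Oc(\hbar),\qquad b_tg:=\{g,h_t\}-\kappa\sum_\nu\im\big(\bar f_\nu\{g,f_\nu\}\big).
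\end{equation}
Let $\varphi_t$ be the flow of the vector field $b_t$ from time $0$ to time $t$. It is Hamiltonian when the $f_\nu$ are real. The following observability condition is assumed throughout the paper.
\begin{itemize}
\item[(O)] For some integer $t_0\geq1$, the map $x\mapsto\big(\re f_\nu(\varphi_tx)\big)_{0\leq t\leq t_0,\ \eta_\nu>0}$ is injective and has an injective differential at every point.
\end{itemize}

\begin{rk}\label{rk:ex}
Condition (O) holds for every $h$ if the monitored functions $\re f_\nu$ embed $M$, as the three components of a spin do. One detector can suffice. On the sphere, take $f=x_3$ and $h=\omega x_1+U(x_3)$, with $\omega\neq0$ and $U'\neq0$ on $[-1,1]$. The output and its first two time derivatives are proportional to $x_3$, $x_2$ and $U'(x_3)x_1-\omega x_3$, and these functions embed the sphere.
\end{rk}

We work with the linear form of the SME~\cite{BG}. Let $\WW$ be the law under which $y$ is a standard Wiener process, with filtration $(\Fc_t)$. Let $\Phi_t(\alpha)$ be the solution, starting from $\alpha$, of
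\begin{equation}\label{eq:lin}
d\varrho=\Lc(\varrho)\,dt+\sum_\nu\sqrt{\eta_\nu}\,(V_\nu\varrho+\varrho V_\nu^\dag)\,dy_\nu .
\end{equation}
The map $\Phi_t$ is linear and positive. For a state $\alpha$, the likelihood $\ell^\alpha_t=\Tr\Phi_t(\alpha)>0$ is the density on $\Fc_t$ of the law $\PP_\alpha$ of the signals. The filter started from $\alpha$ is $\alpha_t=\Phi_t(\alpha)/\ell^\alpha_t$. Thus $\rho_t$ and $\rho^e_t$ correspond to $\alpha=\rho_0$ and $\alpha=\rho^e_0$, and $\EE=\EE_{\rho_0}$. By periodicity, the evolution restarts identically at integer times. We write $\av X$ for the mean value of $X$ in the state under consideration, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

We regard $M$ as a submanifold of a Euclidean space. Constants $C,c>0$ depend only on $M,h,f_\nu,\kappa,\eta_\nu$. Constants $C_T$ may also depend on a time $T$. None depends on $\hbar$, on the states, or on the point of $M$.

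\subsection{Kalman--Bucy filters along classical orbits}

Fix $x\in M$, put $x_t=\varphi_tx$, and take a parallel orthonormal frame $e_1(t),\dots,e_{2m}(t)$ of $T_{x_t}M$. Define
$$
\xi^j_t(x')=e_j(t)\cdot(x'-x_t),\qquad R_j(t)=\hbar^{-1/2}\Op(\xi^j_t),\qquad \Omega_{jl}(t)=\{\xi^j_t,\xi^l_t\}(x_t).
$$
The matrices $\Omega$ and $\Omega^{-1}$ are antisymmetric and bounded. Define a real matrix $A(t)$ and real vectors $\bc_\nu(t),\bc'_\nu(t)$ by the expansions, valid up to $\Oc(|x'-x_t|^2)$,
$$
(\partial_t+b_t)\xi_t\approx A\xi_t,\qquad f_\nu-f_\nu(x_t)\approx(\bc_\nu+i\bc'_\nu)\cdot\xi_t .
$$
So $A$ generates the linearized flow. Put $\ba_\nu=\Omega\bc_\nu$ and $\ba'_\nu=\Omega\bc'_\nu$. The Jacobi and Leibniz identities give
$$
b\{g,g'\}-\{bg,g'\}-\{g,bg'\}=2\kappa\sum_\nu\big(\{g,\re f_\nu\}\{g',\im f_\nu\}-\{g,\im f_\nu\}\{g',\re f_\nu\}\big),
$$
and therefore
\begin{equation}\label{eq:Omega}
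\dot\Omega=A\Omega+\Omega A^\top+2\kappa\sum_\nu\big(\ba_\nu\ba_\nu'^\top-\ba'_\nu\ba_\nu^\top\big).
\end{equation}
As for linear quantum systems~\cite{WD}, set
$$
\tilde A=A+2\kappa\sum_\nu\eta_\nu\ba'_\nu\bc_\nu^\top,\quad
G=2\kappa\sum_\nu\eta_\nu\bc_\nu\bc_\nu^\top,\quad
Q=2\kappa\sum_\nu\big(\ba_\nu\ba_\nu^\top+(1-\eta_\nu)\ba'_\nu\ba_\nu'^\top\big),
$$
and consider the Riccati equation and its associated linear system:
\begin{gather}
\dot S=\tilde AS+S\tilde A^\top+Q-SGS,\label{eq:ric}\\
\dot p=-\tilde A^\top p+Gv,\qquad \dot v=\tilde Av+Qp.\label{eq:pv}
\end{gather}
Let $B_{t,s}$ be the propagator of $\tilde A-SG$, and write $B_t=B_t(x)=B_{t,0}$. In the variables $p$ and $q=v-Sp$, system~\eqref{eq:pv} becomes
\begin{equation}\label{eq:pq}
\dot p=-(\tilde A-SG)^\top p+Gq,\qquad \dot q=(\tilde A-SG)q .
\end{equation}

\begin{lem}\label{lem:ric}
Equation~\eqref{eq:ric} has a unique bounded non-negative solution on $\RR$. It satisfies $c\leq S\leq C$ and $\|B_{t,s}\|\leq Ce^{-c(t-s)}$ for $t\geq s$. As a tensor, $S$ is a continuous function of $(t\bmod1,x_t)$.
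\end{lem}

\begin{proof}
Consider a time interval of length $t_1=t_0+1$. Suppose that $\dot v=\tilde Av$ and $Gv=0$ on it. Then $\eta_\nu\bc_\nu\cdot v=0$ and $\dot v=Av$, so $v=0$ by (O). Suppose that $\dot p=-\tilde A^\top p$ and $Qp=0$ on it. Then $\ba_\nu\cdot p=0$ and $(1-\eta_\nu)\ba'_\nu\cdot p=0$. By~\eqref{eq:Omega}, $v=\Omega p$ satisfies $\dot v=Av$ and $\bc_\nu\cdot v=0$, so $p=0$. These observability and controllability properties are uniform, by compactness and periodicity.

We recall how the conclusion follows~\cite{KB,BDM}. If $S_s\geq0$, completing the square gives
$$
p_t^\top S_tp_t=\min_w\Big(p_s^\top S_sp_s+\int_s^t\big(p^\top Qp+|w|^2\big)\Big),\qquad \dot p=-\tilde A^\top p+G^{1/2}w,
$$
where $p_t$ is prescribed. The minimizer has $p_s=B_{t,s}^\top p_t$. Take $t-s=t_1$. Observability provides a control with $p_s=0$ and cost at most $C|p_t|^2$. Controllability shows that the integral is at least $c|p_t|^2$ for every control. Hence $c\leq S_t\leq C$, and $p_s^\top S_sp_s\leq(1-c/C)\,p_t^\top S_tp_t$ along the minimizer. This gives the decay of $B$. Two solutions satisfy $S_t-S'_t=B_{t,s}(S_s-S'_s)B_{t,s}'^\top$. So the solutions started from $0$ at time $-n$ converge uniformly as $n\to\infty$, which proves existence, uniqueness and continuity.
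\end{proof}

From now on $S$ is this solution. Note that $\|B_T(x)\|$ is continuous in $x$, does not depend on the frame, and is at least $1/C_T$.

\subsection{Localization by the measurement}

We measure the spread of a state by
$$
\mm(\rho,x)=1+\hbar^{-2}\int|x'-x|^4\,\mu_\rho(dx'),\qquad \mm(\rho)=\min_{x\in M}\mm(\rho,x).
$$
For real $g$ in a bounded subset of $C^\infty(M)$, $z\in\RR$ and $Y=\Op(g)-z$, we have
\begin{equation}\label{eq:equiv}
C^{-1}\big(\av{Y^4}+\hbar^2\big)\leq\mu_\rho\big((g-z)^4\big)+\hbar^2\leq C\big(\av{Y^4}+\hbar^2\big).
\end{equation}
Indeed, with $u=g-z$, (Q2) gives $\Op(u^2)=Y^2+\Oc(\hbar)$ uniformly in $z$, and (Q1) gives the first inequality. For the second one, use
$$
\Op(u^4)=\Op(u^2)^2-4\hbar\Op\big(u^2C_1(g,g)\big)+\Oc\big(\hbar^2(1+z^2)\big)
$$
together with $|z|\leq C+\av{Y^2}^{1/2}$.

\begin{lem}\label{lem:mom}
Let $g_t$ and $w_\nu(t)$, $0\leq t\leq T$, be smooth and real, with $w_\nu=0$ when $\eta_\nu=0$. Assume that $(\partial_t+b_t)g_t=\sum_\nu w_\nu\re f_\nu$. With $\theta_\nu=\sqrt{\eta_\nu\kappa/\hbar}$, set $z_t=z_0+\sum_{\eta_\nu>0}\int_0^t w_\nu\,dy_\nu/(2\theta_\nu)$. Then
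$$
\EE_\alpha\,\mu_{\alpha_t}\big((g_t-z_t)^4\big)\leq C_T\Big(\mu_\alpha\big((g_0-z_0)^4\big)+\hbar^2\Big),
$$
where $C_T$ depends on $g$ and $w$, but not on $z_0$.
\end{lem}

\begin{proof}
Put $Y=\Op(g_t)-z_t$, and write $\Op(\sum_\nu w_\nu f_\nu)=X+iX'$ with $X,X'$ Hermitian. Then $dz=\av Xdt+\sum w_\nu dW_\nu/(2\theta_\nu)$. By It\^o's formula and~\eqref{eq:sme}, the drift of $\av{Y^4}$ is the mean value of
\begin{equation}\label{eq:drift}
(\partial_t+\Lc^*)(Y^4)-2(Y^3X+XY^3)-2i[Y^3,X']+\sum_{\eta_\nu>0}\frac{3w_\nu^2}{2\theta_\nu^2}\,Y^2,
\end{equation}
where $\partial_t$ is taken at fixed $z$. By~\eqref{eq:b}, $(\partial_t+\Lc^*)Y=X+\Oc(\hbar)$. Put $P_\nu=[Y,V_\nu]$. The product rule for $\Lc^*$ gives
$$
(\partial_t+\Lc^*)(Y^4)=\sum_{i+j=3}Y^i\big(X+\Oc(\hbar)\big)Y^j+\sum_\nu\sum_{i+j+l=2}Y^iP_\nu^\dag Y^jP_\nu Y^l .
$$
By (Q2), $P_\nu=\Oc(\hbar^{1/2})$, $[P_\nu,Y]=\Oc(\hbar^{3/2})$ and $X'':=[Y,[Y,X]]=\Oc(\hbar^2)$. The leading terms of~\eqref{eq:drift} cancel, since
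$$
\sum_{i+j=3}Y^iXY^j-2(Y^3X+XY^3)=-YX''-X''Y .
$$
Thus~\eqref{eq:drift} is a sum of terms $Y^i\Oc(\hbar)Y^j$ with $i+j\in\{2,3\}$, and of terms of norm at most $C\hbar^2\|Y\|$.

Let $s=\av{Y^4}^{1/2}$. Since $Y-\av Y$ is bounded, $\|Y\|\leq C+s^{1/2}$. By the Cauchy--Schwarz inequality, the drift is at most
$$
C(\hbar s+\hbar^2)(1+s^{1/2})\leq C(s^2+\hbar^2).
$$
Gronwall's lemma and~\eqref{eq:equiv} finish the proof.
\end{proof}

\begin{pr}\label{pr:loc}
For every state $\alpha$, every $x\in M$ and $0\leq t\leq T$,
\begin{equation}\label{eq:prop}
\EE_\alpha\,\mm(\alpha_t,\varphi_tx)\leq C_T\,\mm(\alpha,x).
\end{equation}
Moreover, there is a point $\hat x\in M$, computed from the signals on $[0,t_0]$ without knowledge of $\alpha$, such that for every $\alpha$
\begin{equation}\label{eq:loc}
\EE_\alpha\,\mm(\alpha_{t_0},\hat x)\leq C .
\end{equation}
In particular, $\EE_\alpha\,\mm(\alpha_T)\leq C$ for every integer $T\geq t_0$.
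\end{pr}

\begin{proof}
For~\eqref{eq:prop}, apply Lemma~\ref{lem:mom} with $w=0$ to the Euclidean coordinates of $\varphi_t^{-1}$, with $z_0$ the corresponding coordinates of $x$.

For~\eqref{eq:loc}, apply it with $z_0=0$ and
$$
g_t^w=\Big(\int_0^t\sum_\nu w_\nu(s)\re f_\nu\circ\varphi_s\,ds\Big)\circ\varphi_t^{-1}.
$$
By (O), the functions $g^w_{t_0}$ separate points and tangent vectors as $w$ varies. By compactness, finitely many of them form an embedding $\mathbf g$. Let $\mathbf z$ be the vector of the corresponding $z_{t_0}$, and let $\hat x$ be a measurable minimizer of $|\mathbf g(\cdot)-\mathbf z|$. Then
$$
|x'-\hat x|\leq C|\mathbf g(x')-\mathbf g(\hat x)|\leq2C|\mathbf g(x')-\mathbf z|.
$$
Since $g^w_0=0$, the lemma gives~\eqref{eq:loc}. For the last assertion, restart at time $T-t_0$.
\end{proof}

\subsection{Perturbations transported by the filter}

The next lemma holds for any diffusive SME, and its constants do not involve the dimension. Its proof is an infinitesimal form of the purification argument behind the submartingale property of the fidelity~\cite{Rouchon,APR}.

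\begin{lem}\label{lem:block}
Let $K^0_t$ be a deterministic $C^1$ family of matrices and let $\gamma_\nu(t)$ be deterministic continuous complex functions. Set $K_t=K^0_t-\sum_\nu\sqrt{\eta_\nu}\int_0^t\re\gamma_\nu\,dy_\nu$ and
$$
E_\nu=[K^0,V_\nu]-\gamma_\nu,\qquad
E=\dot K^0+\Lc^*(K^0)+\sum_\nu\big(\bar\gamma_\nu V_\nu-\gamma_\nu V_\nu^\dag-2\eta_\nu(\re\gamma_\nu)V_\nu\big).
$$
Then, with $\varrho_t=\Phi_t(\alpha)$ and $Z_t=K_t\varrho_t+\varrho_tK_t^\dag$,
$$
\EE_\WW\|Z_T-\Phi_T(Z_0)\|_1\leq2\Big(\int_0^T\sum_\nu\EE_\alpha\av{E_\nu^\dag E_\nu}\,dt\Big)^{1/2}+2\int_0^T\big(\EE_\alpha\av{E^\dag E}\big)^{1/2}dt .
$$
\end{lem}

\begin{proof}
Put $D=-iH-\frac12\sum_\nu V_\nu^\dag V_\nu$ and $D'=\dot K^0+[K^0,D]+\sum_\nu(\bar\gamma_\nu-2\eta_\nu\re\gamma_\nu)V_\nu$. Then $E=D'+\sum_\nu V_\nu^\dag E_\nu$. By It\^o's formula, $Z$ satisfies~\eqref{eq:lin} with the additional source
\begin{equation}\label{eq:source}
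\Big(D'\varrho+\sum_\nu E_\nu\varrho V_\nu^\dag\Big)dt+\sum_\nu\sqrt{\eta_\nu}\,E_\nu\varrho\,dy_\nu
\end{equation}
plus the adjoint of this source. On the doubled space, consider
$$
\hat D=\begin{pmatrix}D&0\\D'&D\end{pmatrix},\qquad
\hat V_\nu=\begin{pmatrix}V_\nu&0\\E_\nu&V_\nu\end{pmatrix},\qquad
\Theta=\begin{pmatrix}\varrho&\Xi^\dag\\\Xi&\Gamma\end{pmatrix},
$$
where $\Xi_0=\Gamma_0=0$ and
$$
d\Theta=\Big(\hat D\Theta+\Theta\hat D^\dag+\sum_\nu\hat V_\nu\Theta\hat V_\nu^\dag\Big)dt+\sum_\nu\sqrt{\eta_\nu}\,(\hat V_\nu\Theta+\Theta\hat V_\nu^\dag)\,dy_\nu .
$$
We have $\Theta\geq0$. Indeed, $\Theta$ is the conditional expectation given $y$ of $\Psi\Theta_0\Psi^\dag$, where $\Psi_0=\Id$,
$d\Psi=\hat D\Psi dt+\sum_\nu\hat V_\nu\Psi(\sqrt{\eta_\nu}dy_\nu+\sqrt{1-\eta_\nu}dy'_\nu)$, and $y'$ is an independent Wiener process.

The block $\Xi$ satisfies~\eqref{eq:lin} with the source~\eqref{eq:source}. By uniqueness, $Z_t-\Phi_t(Z_0)=\Xi_t+\Xi_t^\dag$. Positivity gives $\Xi=Y\sqrt\varrho$ with $\|Y\|_2^2\leq\Tr\Gamma$. Hence $g=\EE_\WW\Tr\Gamma$ satisfies $\EE_\WW\|\Xi\|_1\leq\sqrt g$ and
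\begin{align*}
\dot g&=2\re\EE_\WW\Tr(E\,\Xi^\dag)+\sum_\nu\EE_\WW\Tr(E_\nu\varrho E_\nu^\dag)\\
&\leq2\sqrt g\,\big(\EE_\alpha\av{E^\dag E}\big)^{1/2}+\sum_\nu\EE_\alpha\av{E_\nu^\dag E_\nu}.
\end{align*}
Integrating this inequality from $g(0)=0$ gives the result.
\end{proof}

\begin{pr}\label{pr:transport}
Let $(p,v)$ solve~\eqref{eq:pv} along the orbit of $x$, with $|p_T|+|v_T|\leq C$. Set $r=\Omega^{-1}v$ and
$$
\mathcal Z_t(\rho)=p_t\cdot\big(R(t)\rho+\rho R(t)\big)+i[r_t\cdot R(t),\rho].
$$
There is a real function $u$ of the signals on $[0,T]$, the same for all states $\alpha$, such that $\EE_\alpha u^2\leq C_T\,\mm(\alpha,x)$ and
$$
\EE_\alpha\Big\|\mathcal Z_T(\alpha_T)-2u\,\alpha_T-\frac{\Phi_T(\mathcal Z_0(\alpha))}{\ell^\alpha_T}\Big\|_1\leq C_T\sqrt{\hbar\,\mm(\alpha,x)} .
$$
\end{pr}

\begin{proof}
Put $\zeta=p+ir$. We apply Lemma~\ref{lem:block} with $K^0=\zeta\cdot R+\zeta^0$, where
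$$
\gamma_\nu=i\sqrt\kappa\,\zeta\cdot(\ba_\nu+i\ba'_\nu)=\sqrt\kappa\,(\bc_\nu\cdot v-\ba'_\nu\cdot p)+i\sqrt\kappa\,(\ba_\nu\cdot p+\bc'_\nu\cdot v),
$$
and where the scalar $\zeta^0_t$, with $\zeta^0_0=0$, is chosen below. By (Q2), $E_\nu=\Op(g_\nu)+\Oc(\hbar)$ with $g_\nu(x_t)=0$. By~\eqref{eq:b}, $E=\hbar^{-1/2}\Op(g)+\dot\zeta^0+\Oc(\hbar^{1/2})$, where
$$
g=(\partial_t+b_t)(\zeta\cdot\xi)+\sqrt\kappa\sum_\nu\big(\bar\gamma_\nu f_\nu-\gamma_\nu\bar f_\nu-2\eta_\nu(\re\gamma_\nu)f_\nu\big).
$$
Choose $\dot\zeta^0=-\hbar^{-1/2}g(x_t)$. The differential of $g$ vanishes at $x_t$ exactly when
$$
\dot p=-A^\top p+2\sqrt\kappa\sum_\nu\eta_\nu(\re\gamma_\nu)\bc_\nu,\qquad
\dot r=-A^\top r+2\sqrt\kappa\sum_\nu\big((\im\gamma_\nu)\bc_\nu-(1-\eta_\nu)(\re\gamma_\nu)\bc'_\nu\big).
$$
These are the equations~\eqref{eq:pv}, in view of~\eqref{eq:Omega} and of the identities $\ba_\nu\cdot r=-\bc_\nu\cdot v$, $\ba'_\nu\cdot r=-\bc'_\nu\cdot v$. So $|g(x')-g(x_t)|\leq C_T|x'-x_t|^2$. By (Q1) and~\eqref{eq:prop},
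$$
\EE_\alpha\av{E^\dag E}+\sum_\nu\EE_\alpha\av{E_\nu^\dag E_\nu}\leq C_T\,\hbar\,\mm(\alpha,x).
$$
The imaginary part of the scalar $K_T-\zeta_T\cdot R(T)$ does not contribute to $Z_T$. Its real part is $-u$, with
$$
u=\sum_\nu\sqrt{\eta_\nu}\int_0^T\re\gamma_\nu\,\big(dy_\nu-2\theta_\nu\re f_\nu(x_t)\,dt\big).
$$
Lemma~\ref{lem:block} now gives the trace-norm estimate. The bound on $u$ follows from $dy_\nu=dW_\nu+2\theta_\nu\mu_{\alpha_t}(\re f_\nu)dt$ and~\eqref{eq:prop}.
\end{proof}

Given a point of $M$ with a frame, a symmetric matrix $S$ and $u\in\RR^{2m}$, put $J=\Omega^{-1}S$ and
$$
\mathcal D_j(\rho)=(R_j-u_j)\rho+\rho(R_j-u_j)+i\sum_lJ_{lj}[R_l,\rho],\qquad \dd(\rho)=\sum_j\|\mathcal D_j(\rho)\|_1 .
$$
Apply Proposition~\ref{pr:transport} to the solutions with $v=Sp$ for which $p_T$ runs through the canonical basis. By~\eqref{eq:pq}, $p_0=B_T^\top p_T$, so that $\|\mathcal Z_0(\alpha)\|_1\leq C\|B_T(x)\|\,\mm(\alpha,x)^{1/2}$. Also $\EE_\WW\|\Phi_T(Z)\|_1\leq\|Z\|_1$ for Hermitian $Z$, by positivity. We obtain a random vector $u$, the same for all $\alpha$, such that
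\begin{equation}\label{eq:stein}
\EE_\alpha\,\dd(\alpha_T)\leq\big(C\|B_T(x)\|+C_T\sqrt\hbar\big)\,\mm(\alpha,x)^{1/2},\qquad \EE_\alpha|u|^2\leq C_T\,\mm(\alpha,x).
\end{equation}
Here $\dd$ is built from $x_T$, $S_T$ and $u$.

\subsection{Comparison of two localized states}

For canonical operators $R_j$, the relations $\mathcal D_j(\rho)=0$ are a quantum version of Stein's characterization of Gaussian laws. We exploit them through the rotation invariance of a product of two equal Gaussians, a classical idea whose quantum form appears for instance in~\cite{Cuesta}.

\begin{lem}\label{lem:rigid}
There is a constant $C$ with the following property. Let $\Lambda,\varepsilon>0$ and let $\hbar$ be small enough, depending on $\Lambda$ and $\varepsilon$. If $\dd$ is built at a point $x$, and if $\|S\|$, $|u|$, $\mm(\alpha,x)$ and $\mm(\beta,x)$ are at most $\Lambda$, then
$$
\|\alpha-\beta\|_1\leq C\Big(\dd(\alpha)\,\mm(\beta)^{1/2}+\dd(\beta)\,\mm(\alpha)^{1/2}\Big)+\varepsilon .
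$$
\end{lem}

\begin{proof}
Subtracting a constant from $R_l$ and using (Q1) gives $\|[R_l,\rho]\|_1\leq2\,\mm(\rho)^{1/2}$. It is therefore enough to prove
\begin{equation}\label{eq:rigid}
\|\alpha-\beta\|_1\leq C\sum_l\Big(\dd(\alpha)\|[R_l,\beta]\|_1+\dd(\beta)\|[R_l,\alpha]\|_1\Big)+\varepsilon .
\end{equation}
Suppose that this fails along a sequence $\hbar\to0$. We may assume that the points, the frames, $S$ and $u$ converge.

\emph{Passage to the Bargmann space.} By (Q3), the positive contractions $P_\hbar=U_\hbar\Pi U_\hbar^\dag$ converge weakly to the projection $\Pi_0$, hence strongly. Let $1_s$ be the indicator of the ball of radius $s$ in the dilated coordinates. Then $1_sP_\hbar1_s$ converges in norm to a compact operator. The bound on $\mm(\alpha,x)$ gives
\begin{equation}\label{eq:tails}
\|(1-1_s)\sqrt\alpha\|_2+\|(1-1_s)\hbar^{-1/2}\xi^j\sqrt\alpha\|_2\leq C\sqrt\Lambda/s\qquad(s\geq1).
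\end{equation}
Since $\alpha=\Pi\alpha\Pi$, the operator $\tilde\alpha=U_\hbar\alpha U_\hbar^\dag$ is within $C\sqrt\Lambda/s$ of $(1_sP_\hbar1_s)\tilde\alpha(1_sP_\hbar1_s)$ in trace norm. Hence, along a subsequence, $\tilde\alpha$ converges in trace norm to a state $\alpha^0$ on the Bargmann space, with finite fourth moments.

The functions $\hbar^{-1/2}\xi^j$ converge locally uniformly to linear functions $\xi^{j,0}$. By~\eqref{eq:tails} and the strong convergence of $P_\hbar$, we get $U_\hbar R_j\alpha U_\hbar^\dag\to R^0_j\alpha^0$ in trace norm, where $R^0_j=\Pi_0\xi^{j,0}\Pi_0$. The same holds for $\beta$. So every norm in~\eqref{eq:rigid} converges to its analogue for $\alpha^0,\beta^0$ and $R^0$. The $R^0_j$ form an irreducible representation of the canonical relations $[R^0_j,R^0_l]=i\Omega_{jl}$. It remains to prove~\eqref{eq:rigid} with $\varepsilon=0$ in this representation. We drop the superscript $0$.

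\emph{Rotation of the two copies.} Put $\hat R=R-u$ and $\mathcal G=\sum_{j,l}(\Omega^{-1})_{jl}\,\hat R_j\otimes\hat R_l$. Then
$$
e^{i\theta\mathcal G}(\hat R_j\otimes\Id)e^{-i\theta\mathcal G}=\cos\theta\,\hat R_j\otimes\Id+\sin\theta\,\Id\otimes\hat R_j .
$$
By irreducibility, the first marginal of $e^{-i\theta\mathcal G}(\alpha\otimes\beta)e^{i\theta\mathcal G}$ is $\alpha$ at $\theta=0$ and $\beta$ at $\theta=\pi/2$. As $\mathcal G(\alpha\otimes\beta)$ is trace class, $\|\alpha-\beta\|_1\leq\frac\pi2\|[\mathcal G,\alpha\otimes\beta]\|_1$. Now
$$
2[\mathcal G,\alpha\otimes\beta]=\sum_{j,l}(\Omega^{-1})_{jl}\Big((\hat R_j\alpha+\alpha\hat R_j)\otimes[R_l,\beta]+[R_j,\alpha]\otimes(\hat R_l\beta+\beta\hat R_l)\Big).
$$
Express the anticommutators through $\mathcal D_j(\alpha)$ and $\mathcal D_l(\beta)$. The products of two commutators come with the matrix $J\Omega^{-1}+\Omega^{-1}J^\top$, which is zero because $S$ is symmetric. The remaining terms give~\eqref{eq:rigid} with $\varepsilon=0$, and with $C$ depending only on the bound for $\Omega^{-1}$.
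\end{proof}

\subsection{Stability of continuous-time filters}

For two states define
$$
\Delta_t(\alpha,\beta)=\ell^\alpha_t\ell^\beta_t\,\|\alpha_t-\beta_t\|_1=\big\|\ell^\beta_t\,\Phi_t(\alpha)-\ell^\alpha_t\,\Phi_t(\beta)\big\|_1 .
$$
The operator on the right is bilinear and antisymmetric in $(\alpha,\beta)$. Write $\beta-\alpha=\frac12\|\alpha-\beta\|_1(\alpha^+-\alpha^-)$ with states $\alpha^\pm$. Then
\begin{equation}\label{eq:bilin}
\Delta_t(\alpha,\beta)\leq\tfrac12\|\alpha-\beta\|_1\big(\Delta_t(\alpha,\alpha^+)+\Delta_t(\alpha,\alpha^-)\big)\leq\|\alpha-\beta\|_1\,\ell^\alpha_t\big(\ell^{\alpha^+}_t+\ell^{\alpha^-}_t\big).
\end{equation}

\begin{pr}\label{pr:key}
There is a constant $C_0$ such that, for every integer $T\geq1$, all $\hbar$ small enough depending on $T$, and all states $\alpha,\beta$,
$$
\EE_\WW\left[\left(\frac{\Delta_{t_0+T}(\alpha,\beta)}{\|B_T(\hat x)\|}\right)^{1/2}\right]\leq C_0\,\|\alpha-\beta\|_1^{1/2}.
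$$
\end{pr}

\begin{proof}
By the first inequality of~\eqref{eq:bilin}, it suffices to bound the left side by a constant independent of $T$, $\alpha$ and $\beta$. Put $\tau=t_0+T$. Condition on $\Fc_{t_0}$, and apply~\eqref{eq:stein} and~\eqref{eq:prop} on $[t_0,\tau]$ at the point $\hat x$. The resulting functional $\dd$ depends only on the signals, so it is the same for $\alpha$ and $\beta$. By~\eqref{eq:loc},
$$
\EE_\alpha\frac{\dd(\alpha_\tau)}{\|B_T(\hat x)\|}\leq C+C_T\sqrt\hbar,\qquad
\EE_\alpha\,\mm(\alpha_\tau)\leq C,\qquad
\EE_\alpha\big(\mm(\alpha_\tau,\varphi_T\hat x)+|u|\big)\leq C_T,
$$
and likewise for $\beta$. We use repeatedly that
$\EE_\WW\sqrt{\ell^\alpha_\tau\ell^\beta_\tau XY}\leq(\EE_\alpha X)^{1/2}(\EE_\beta Y)^{1/2}$ for $X,Y\geq0$.

The event on which one of $\mm(\alpha_\tau,\varphi_T\hat x)$, $\mm(\beta_\tau,\varphi_T\hat x)$, $|u|$ exceeds $\Lambda$ contributes at most $C_T\Lambda^{-1/2}$. On its complement, Lemma~\ref{lem:rigid} applies when $\Lambda$ is large. The left side is thus at most
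$$
C\big(1+C_T\sqrt\hbar\big)^{1/2}+C_T\big(\varepsilon^{1/2}+\Lambda^{-1/2}\big).
$$
Choose $\Lambda$ and $\varepsilon$ according to $T$, and then take $\hbar$ small.
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{thm:stab}
Consider the SME~\eqref{eq:sme} with the operators~\eqref{eq:model} and efficiencies $\eta_\nu\in[0,1]$, and assume {\rm(O)}. There are $\hbar_0,c,C>0$ such that, for all $\hbar\leq\hbar_0$, all states with $\rho_0\leq L\rho^e_0$ and all $t\geq0$,
$$
\EE\big(1-F(\rho_t,\rho^e_t)\big)\leq\EE\big(\|\rho_t-\rho^e_t\|_1^{1/2}\big)\leq C\sqrt L\,e^{-ct}.
$$
\end{thm}

\begin{proof}
The first inequality follows from $1-F(\rho,\rho^e)\leq\min(1,\|\rho-\rho^e\|_1)$. By Lemma~\ref{lem:ric}, we can fix $T$ with $C_0\sup_x\|B_T(x)\|^{1/2}\leq\frac12$. Put $\tau=t_0+T$ and $\Delta_t=\Delta_t(\rho_0,\rho^e_0)$. Proposition~\ref{pr:key}, applied to the two filters at time $n\tau$, gives
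$$
\EE_\WW\big(\Delta_{(n+1)\tau}^{1/2}\,\big|\,\Fc_{n\tau}\big)\leq\tfrac12\Delta_{n\tau}^{1/2}.
$$
By~\eqref{eq:bilin}, $\EE_\WW(\Delta_t^{1/2}|\Fc_{n\tau})\leq\sqrt2\,\Delta_{n\tau}^{1/2}$ for $t\geq n\tau$. Hence $\EE_\WW\Delta_t^{1/2}\leq4\cdot2^{-t/\tau}$. Finally $\ell^{\rho_0}_t\leq L\,\ell^{\rho^e_0}_t$, so that
$\ell^{\rho_0}_t\|\rho_t-\rho^e_t\|_1^{1/2}\leq\sqrt L\,\Delta_t^{1/2}$.
\end{proof}

\begin{rk}
For $\rho^e_0=\Id/N$, one can take $L=N$ whatever $\rho_0$ is. Since $1-F$ is a non-negative supermartingale~\cite{APR}, the theorem also controls the whole future of the trajectory:
$$
\PP\Big(\inf_{s\geq t}F(\rho_s,\rho^e_s)\leq1-\varepsilon\Big)\leq C\sqrt L\,e^{-ct}/\varepsilon .
$$
\end{rk}

\section{Rate of convergence}\label{sec:rate}

\subsection{The exact rate in the classical limit}

Consider the worst error over the guesses that give weight at least one half to the true state:
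$$
\mathrm{err}_T(\rho_0)=\sup\Big\{\big(\EE\|\rho_T-\rho^e_T\|_1^{1/2}\big)^2\ :\ \rho_0\leq2\rho^e_0\Big\}.
$$
The guess is not required to be localized.

\begin{thm}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:stab}, for every $\Lambda$ there is $C_\Lambda$ with the following property. For every integer $T>t_0$, all $\hbar$ small enough depending on $T$ and $\Lambda$, all $x\in M$ and all states with $\mm(\rho_0,x)\leq\Lambda$,
$$
C_\Lambda^{-1}\|B_T(x)\|\leq\mathrm{err}_T(\rho_0)\leq C_\Lambda\|B_T(x)\| .
$$
\end{thm}

\begin{proof}
\emph{Upper bound.} Put $T'=T-t_0$. Since $\ell^{\rho_0}\leq2\ell^{\rho^e_0}$, Proposition~\ref{pr:key} gives
$$
\EE\big(\|\rho_T-\rho^e_T\|_1^{1/2}\,\|B_{T'}(\hat x)\|^{-1/2}\big)\leq2C_0 .
$$
By~\eqref{eq:prop} and~\eqref{eq:loc}, $\EE|\hat x-\varphi_{t_0}x|^4\leq C\Lambda\hbar^2$. So, with a probability tending to $1$ uniformly as $\hbar\to0$,
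$$
\|B_{T'}(\hat x)\|\leq2\|B_{T'}(\varphi_{t_0}x)\|\leq C\|B_T(x)\| .
$$
The complementary event is negligible, because $\|B_T(x)\|\geq1/C_T$.

\emph{Lower bound.} Take a unit vector $q_0$ with $|B_Tq_0|=\|B_T\|$. Consider the solution of~\eqref{eq:pv} with $p_T=0$ and $v_T=B_Tq_0$. By~\eqref{eq:pq},
$$
q_t=B_tq_0,\qquad p_0=-\int_0^TB_t^\top GB_t\,q_0\,dt .
$$
Lemma~\ref{lem:ric} gives $|p_0|+|v_0|\leq C$. Hence $\mathcal Z_0(\rho_0)=\pi_+\alpha^+-\pi_-\alpha^-$, with states $\alpha^\pm$ and $0\leq\pi_\pm\leq C\sqrt\Lambda$.

Let $\rho^\pm_t$ be the filters started from the admissible guesses $\frac12(\rho_0+\alpha^\pm)$. Put $l_\pm=\ell^{\alpha^\pm}_T/\ell^{\rho_0}_T$, so that $\EE\,l_\pm=1$. With $Y=\Phi_T(\mathcal Z_0(\rho_0))/\ell^{\rho_0}_T$, we have
$$
Y-\Tr(Y)\rho_T=\pi_+(1+l_+)(\rho^+_T-\rho_T)-\pi_-(1+l_-)(\rho^-_T-\rho_T).
$$
Since $p_T=0$, Proposition~\ref{pr:transport} yields
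\begin{equation}\label{eq:lower}
\|[r_T\cdot R(T),\rho_T]\|_1\leq C\sqrt\Lambda\sum_\pm(1+l_\pm)\|\rho^\pm_T-\rho_T\|_1+\delta,\qquad \EE\,\delta\leq C_T\sqrt{\hbar\Lambda},
\end{equation}
for some random $\delta\geq0$.

We now bound this commutator from below. Let $n=r_T/|r_T|$. Let $X$ and $X'$ be $n\cdot R(T)$ and $(\Omega^{-1}n)\cdot R(T)$, shifted by constants so that $\av{X^2}+\av{X'^4}\leq C\mm(\rho_T)$. This is possible by~\eqref{eq:equiv}. By (Q2),
$$
|\av{[X,X']}-i|\leq C\sqrt{\hbar\,\mm(\rho_T,x_T)} .
$$
Suppose that the right side is at most $\frac12$. Splitting $X'$ according to whether its eigenvalues exceed $s$ in modulus, we get
$$
\tfrac12\leq\big|\Tr([X,\rho_T]X')\big|\leq s\,\|[X,\rho_T]\|_1+2s^{-1}\av{X^2}^{1/2}\av{X'^4}^{1/2}.
$$
Taking for $s$ a large multiple of $\mm(\rho_T)$ gives $\|[X,\rho_T]\|_1\geq c/\mm(\rho_T)$.

We have $|r_T|\geq c\|B_T(x)\|$, $\EE\,\mm(\rho_T)\leq C$ and $\EE\,\mm(\rho_T,x_T)\leq C_T\Lambda$. For small $\hbar$, Markov's inequality and~\eqref{eq:lower} therefore give
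$$
\|\rho^+_T-\rho_T\|_1+\|\rho^-_T-\rho_T\|_1\geq c\,\Lambda^{-1/2}\|B_T(x)\|
$$
with probability at least $\frac12$. So one of the two guesses achieves the lower bound.
\end{proof}

\subsection{Weak or inefficient measurements}

For the rest of the paper the $f_\nu$ are real. Then $\tilde A=A$, and $\varphi_t$ is the Hamiltonian flow of $h$, which preserves $dx$ and does not depend on $\kappa$. Let $\pm\lambda_j(x)$ be its Lyapunov exponents, with $\lambda_1\geq\dots\geq\lambda_m\geq0$. By Kingman's theorem,
$$
\chi(x)=-\lim_{T\to\infty}\frac1T\log\|B_T(x)\|
$$
exists almost everywhere and in $L^1$. By Theorem~\ref{thm:sharp}, it is the exact rate of the quantum filter in the classical limit. More precisely, for almost every $x$ and every family of states with $\mm(\rho_0,x)$ bounded,
$$
\lim_{T\to\infty}\ \limsup_{\hbar\to0}\ \Big|\frac1T\log\mathrm{err}_T(\rho_0)+\chi(x)\Big|=0\qquad(T\text{ integer}).
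$$

Let $\bar\eta=\max_\nu\eta_\nu$, fix the ratios $\eta_\nu/\bar\eta$, and put $k=\kappa\sqrt{\bar\eta}$. After dividing $p$ by $\sqrt{\bar\eta}$, system~\eqref{eq:pv} reads
\begin{equation}\label{eq:pvk}
\dot p=-A^\top p+kG_1v,\qquad\dot v=Av+kQ_1p,
\end{equation}
with $G_1=2\sum_\nu(\eta_\nu/\bar\eta)\bc_\nu\bc_\nu^\top$ and $Q_1=2\sum_\nu\ba_\nu\ba_\nu^\top$. So $\chi=\chi_k$ depends on the strength and on the overall efficiency only through $k$.

\begin{thm}\label{thm:lyap}
Assume {\rm(O)} and that the $f_\nu$ are real.
\begin{itemize}
\item[(a)] As $k\to0$, the positive parts of $\lambda_m-\chi_k$ and of $\chi_k-\frac1m(\lambda_1+\dots+\lambda_m)$ tend to $0$ in $L^1(dx)$. In particular, $\chi_k\to\lambda_1$ in $L^1(dx)$ when $m=1$.
\item[(b)] For every $m$, $\liminf_{k\to0}\|\chi_k-\lambda_m\|_{L^1}=0$.
\item[(c)] If $m=1$ and all the $\eta_\nu$ are equal, then $\chi_k\geq\lambda_1$ almost everywhere, for every $k>0$.
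\end{itemize}
\end{thm}

\begin{proof}
Let $\sigma_1\geq\dots\geq\sigma_{2m}=\chi_k>0$ be the Lyapunov exponents of $(B_T^\top)^{-1}$. By~\eqref{eq:pq}, those of~\eqref{eq:pvk} are the $\pm\sigma_j$. At $k=0$, the exponents of~\eqref{eq:pvk} are the $\pm\lambda_j$, each counted twice. Let $\Sigma_j(k)$ be the sum of the $j$ largest exponents, a function of $x$. Then
$$
\chi_k=\Sigma_{2m}(k)-\Sigma_{2m-1}(k),\qquad\lambda_m=\Sigma_{2m}(0)-\Sigma_{2m-1}(0).
$$
We claim that
\begin{equation}\label{eq:semi}
\big(\Sigma_j(k)-\Sigma_j(0)\big)^+\to0\ \text{ in }L^1\text{ as }k\to0,\qquad\text{and}\qquad\Sigma_{2m}(k)\geq\Sigma_{2m}(0)\ \text{ a.e.}
\end{equation}

Let $\mathcal P^k_T$ be the propagator of~\eqref{eq:pvk}. By Kingman's theorem, $\Sigma_j(k)$ is at most the conditional expectation of $T^{-1}\log\|\wedge^j\mathcal P^k_T\|$ given the $\varphi_1$-invariant sets. At fixed $T$, this function is continuous in $k$, uniformly in $x$. At $k=0$, it tends to $\Sigma_j(0)$ in $L^1$ as $T\to\infty$. This proves the first claim.

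Since the flow preserves volume, $\Sigma_{2m}(k)$ is the time average of $\Tr(SG)$. Let $X$ be a $2m\times m$ matrix of rank $m$ with $\dot X=AX$. By~\eqref{eq:ric}, $\frac d{dt}X^\top S^{-1}X\leq X^\top GX$. Also $X(X^\top S^{-1}X)^{-1}X^\top\leq S$. Hence
$$
\frac d{dt}\log\det(X^\top S^{-1}X)\leq\Tr(SG).
$$
For a suitable initial $X$, the time average of the left side is $2(\lambda_1+\dots+\lambda_m)=\Sigma_{2m}(0)$. This proves the second claim. Statement (a) follows from~\eqref{eq:semi} and $\chi_k\leq\Sigma_{2m}(k)/(2m)$.

For (b) we use subharmonicity, as in~\cite{CS}. For complex $k$, the function $\int\Sigma_{2m-1}(k)dx$ is the finite decreasing limit, along $T=2^n$, of the subharmonic functions $T^{-1}\int\log\|\wedge^{2m-1}\mathcal P^k_T\|dx$. So it is subharmonic. A segment is non-thin at each of its points~\cite[Theorem~3.8.3]{Ransford}, which here means that
$$
\limsup_{k\downarrow0}\int\Sigma_{2m-1}(k)\,dx=\int\Sigma_{2m-1}(0)\,dx .
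$$
With~\eqref{eq:semi}, this gives $\liminf_{k\to0}\int\chi_k=\int\lambda_m$, and (b) follows from (a).

In case (c), $Q_1=\Omega G_1\Omega^\top$. By~\eqref{eq:Omega}, the bounded map $(p,v)\mapsto(-\Omega^{-1}v,\Omega p)$ sends solutions of~\eqref{eq:pvk} to solutions, and its square is minus the identity. Every space of the Oseledets filtration therefore has even dimension. Hence $\sigma_1=\sigma_2$, and $\chi_k=\frac12\Sigma_2(k)\geq\lambda_1$.
\end{proof}

\begin{rk}
There are observable spin models with $\lambda_1>0$ almost everywhere. Katok~\cite{Katok} constructed smooth area-preserving diffeomorphisms of the sphere with this property. The square of such a map is the time-one map of a smooth periodic Hamiltonian. Monitoring the three spin components ensures (O), by Remark~\ref{rk:ex}.
\end{rk}

\subsection{Almost sure rate at fixed dimension}

At fixed $\hbar$, the measurement back-action eventually spreads the trajectory over the whole phase space, even if the classical flow is not ergodic. The relevant rate is then the average of $\chi$.

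\begin{thm}\label{thm:as}
Assume {\rm(O)} and that the $f_\nu$ are real. For every $\varepsilon>0$ there is $\hbar_0>0$ such that, for $\hbar\leq\hbar_0$ and $\ker\rho^e_0\subset\ker\rho_0$,
$$
\limsup_{t\to\infty}\frac1t\log\|\rho_t-\rho^e_t\|_1\leq-\int_M\chi\,dx+\varepsilon\qquad\text{almost surely.}
$$
If $m=1$ and all the $\eta_\nu$ are equal, the right side is at most $-\int_M\lambda_1dx+\varepsilon$.
\end{thm}

No irreducibility assumption is needed, because of the following lemma. Let $\mathcal E_t$ be the propagator of the Lindblad equation $\dot\rho=\Lc(\rho)$.

\begin{lem}\label{lem:equi}
Fix an integer $\tau\geq1$. If $\hbar\to0$ and the states $\alpha=\alpha_\hbar$ satisfy $\mathcal E_\tau\alpha=\alpha$, then $\mu_\alpha$ converges weakly to $dx$.
\end{lem}

\begin{proof}
Put $\alpha(t)=\mathcal E_t\alpha$. The periodic function $\Tr\alpha(t)^2$ has derivative $-\sum_\nu\|[V_\nu,\alpha(t)]\|_2^2$. So $\alpha(t)$ commutes with every $V_\nu$, and (Q2) gives $\mu_{\alpha(t)}(\{f_\nu,g\})=\Oc(\hbar)$ for smooth $g$. By~\eqref{eq:b}, $\mu_{\alpha(t)}(g)=\mu_\alpha(g\circ\varphi_t)+\Oc(\hbar)$ for $t\leq t_0$.

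Any weak limit $\mu$ of $\mu_\alpha$ therefore satisfies $\mu(\{f_\nu\circ\varphi_t,g\})=0$ for all smooth $g$ and $t\leq t_0$. The Hamiltonian vector fields of the $f_\nu\circ\varphi_t$ preserve $dx$, and they span every tangent space by (O). They annihilate the distribution $d\mu/dx$, which is thus constant on the connected manifold $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Put $g(x)=\log(C_0^2\|B_T(x)\|)$ and $\tau=t_0+T$. Since $C_0$ does not depend on $T$, we can fix $T$ with $\tau^{-1}\int g\leq-\int\chi+\varepsilon/2$. We have $\rho_0\leq L\rho^e_0$ for some $L$, and so
$$
\delta_t:=\Delta_t(\rho_0,\rho^e_0)/(\ell^{\rho_0}_t)^2\geq L^{-1}\|\rho_t-\rho^e_t\|_1 .
$$
Let $\hat x_i$ be the point of Proposition~\ref{pr:loc} computed from the increments of the signals on $[i\tau,i\tau+t_0]$. By Proposition~\ref{pr:key}, the sequence
$$
\delta_{n\tau}^{1/2}\exp\Big(-\frac12\sum_{i<n}g(\hat x_i)\Big)
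$$
is a non-negative supermartingale under $\PP_{\rho_0}$. It is therefore almost surely bounded.

Put $\bar\rho_n=\frac1n\sum_{i<n}\rho_{i\tau}$. The map $\alpha\mapsto\EE_\alpha g(\hat x)$ is affine. As in~\cite{KM}, the law of large numbers for bounded martingale increments gives, almost surely,
$$
\frac1n\sum_{i<n}g(\hat x_i)-\EE_{\bar\rho_n}g(\hat x)\to0,\qquad\mathcal E_\tau\bar\rho_n-\bar\rho_n\to0 .
$$
Consequently,
$$
\limsup_{n\to\infty}\frac1n\log\delta_{n\tau}\leq\sup\big\{\EE_\alpha g(\hat x):\mathcal E_\tau\alpha=\alpha\big\}.
$$
By~\eqref{eq:loc} and the continuity of $g$, we have $\EE_\alpha g(\hat x)-\mu_{\mathcal E_{t_0}\alpha}(g)\to0$ as $\hbar\to0$, uniformly in $\alpha$. The state $\mathcal E_{t_0}\alpha$ is again fixed by $\mathcal E_\tau$. By Lemma~\ref{lem:equi}, the supremum tends to $\int g$. This proves the bound along the times $n\tau$.

For $t\geq n\tau$, inequality~\eqref{eq:bilin}, applied from time $n\tau$, bounds $\delta_t$ by $\delta_{n\tau}$ times a non-negative $\PP_{\rho_0}$-martingale starting from $2$. By Doob's inequality and the Borel--Cantelli lemma, almost surely $\delta_t\leq n^2\delta_{n\tau}$ on $[n\tau,(n+1)\tau]$ for all large $n$. This gives the bound for all times. The last assertion is Theorem~\ref{thm:lyap}(c).
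\end{proof}

\section{Conclusion}\label{sec:conclusion}

For diffusive SMEs of the form~\eqref{eq:model} with an observable classical limit and small $\hbar$, Theorem~\ref{thm:stab} shows that the fidelity submartingale of~\cite{APR} converges to $1$ at an exponential rate independent of the dimension, as soon as $\rho_0\leq L\rho^e_0$. For Hermitian measurement operators, this rate is governed by the classical Lyapunov exponents when the detectors are weak or inefficient.

Our estimates are two-sided when $\hbar\to0$ is taken first (Theorem~\ref{thm:sharp}), but only one-sided when $t\to\infty$ is taken first (Theorem~\ref{thm:as}). For one degree of freedom, does the almost sure rate converge to $\int\chi$ as $\hbar\to0$? A proof would have to exclude that rare delocalized excursions of the state accelerate the convergence. Theorem~\ref{thm:lyap} also takes $k\to0$ only after $\hbar\to0$, and we do not know how small $k$ may be at a given $\hbar$. Finally, the result of~\cite{APR} covers Poisson detections with errors and dark counts. Does Theorem~\ref{thm:stab} extend to them, with the counting rates as classical outputs?

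\end{document}
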